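# SHARP LIMITS ON DOMINATING THE CRAMÉR-RAO BOUND FOR INDEPENDENT SCALE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear bias chosen by a saddle-point method can lower the Cramér-Rao bound on the mean-squared error for every value of the unknown parameter. We ask how much more an arbitrary bias can achieve when linear combinations of $m$ positive scale parameters are estimated from independent measurements. Suppose that no linear bias removes more than a fraction $\gamma$ of the bound uniformly in the parameters. Then no continuously differentiable bias uniformly removes more than $(\sqrt{2\ln(1/\gamma)}+3)^2\gamma$, whatever the dimension, or more than $(\sqrt{2\ln m}+7)^2\gamma$. These limits are sharp, including the leading constant 2, as $\gamma\to0$ and $m\to\infty$ respectively. For exponential measurements and suitable combinations, they are asymptotically attained by an estimator that shrinks each sample mean according to its rank. Independence cannot be dropped: with two correlated measurements, a nonlinear bias can remove almost all of the bound while every linear bias removes almost none.

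## 1. INTRODUCTION

Variance components, band powers and autocorrelations are linear combinations of scale parameters. A basic model for estimating them is

$$y_j=x_j\xi_j,\qquad 1\le j\le m, \tag{1}$$

where the $x_j>0$ are deterministic and unknown, and the $\xi_j$ are independent with known distributions. The goal is to estimate $\mathbf{Ax}$ with small mean-squared error (MSE), where $\mathbf A$ is a known real $k\times m$ matrix with nonzero columns $\mathbf a_j$. We assume that the Fisher information $\mathbf J(\mathbf x)$ is finite, so that

$$\mathbf J^{-1}(\mathbf x)=\mathrm{diag}(\alpha_1x_1^2,\dots,\alpha_mx_m^2) \tag{2}$$

for some $\alpha_j>0$. Sample variances of Gaussian data and sample means of exponential data correspond to gamma distributed $\xi_j$ with mean 1 and variance $\alpha_j$. In that case $\mathbf{Ay}$ attains the unbiased Cramér-Rao lower bound (CRLB).

Eldar [1, 2] showed that the CRLB can often be lowered for all $\mathbf x$ at once by a linear bias, which is found by solving a saddle-point problem. When $\mathbf J^{-1}$ is quadratic in the parameter, as in (2), this leads to a semidefinite program (SDP). Affine biases were treated in [3]. The restriction on the bias makes the problem tractable, but it leaves open how much is lost. If the saddle-point method yields only a small uniform gain, could a nonlinear bias yield a large one?

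For a single scale parameter the answer is no, by the classical argument of Hodges and Lehmann [4]. For several gamma parameters and a diagonally weighted loss, Berger [5] and DasGupta [6] found nonlinear estimators that dominate coordinatewise shrinkage. Such estimators cannot increase the fraction of the CRLB that is removed uniformly (see Example 1). We know of no earlier comparison of the linear and nonlinear gains for general $\mathbf A$.

The closest result in method is due to Juditsky and Nemirovski [7]. In Gaussian linear models, they showed that linear estimators are minimax up to a logarithmic factor on intersections of ellipsoids. A factor on the MSE does not answer our question, because the MSEs being compared may both be within a few percent of the CRLB. It is the gains that have to be compared.

In Section 2 we prove that, under (2), an arbitrary bias multiplies a linear gain $\gamma$ by at most roughly $2\ln(1/\gamma)$, and at most roughly $2\ln m$. In Section 3 we construct a matrix $\mathbf A$ and an estimator for which both factors are asymptotically attained. Section 4 shows that no comparison of this kind holds for general quadratic $\mathbf J^{-1}$, even when $m=2$.

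Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\mathbf e_j$ is the $j$th unit vector, and $\partial_j=\partial/\partial x_j$. The inequality $\mathbf x>0$ is meant entrywise.

## 2. DOMINATING THE CRLB WITH ARBITRARY BIAS

### 2.1. The Uniform Gain

Under the usual regularity conditions, an estimator of $\mathbf{Ax}$ with bias $\mathbf b(\mathbf x)$ has MSE at least

$$\mathrm{MSEB}(\mathbf b,\mathbf x)=\|\mathbf b\|^2+\mathrm{Tr}\left((\mathbf A+\mathbf D)\mathbf J^{-1}(\mathbf A+\mathbf D)^T\right),$$

where $\mathbf D=\partial\mathbf b/\partial\mathbf x$. In the gamma model, which is an exponential family, this holds for every estimator whose MSE is finite for all $\mathbf x$. Under (2),

$$\mathrm{MSEB}(\mathbf b,\mathbf x)=\|\mathbf b\|^2+\sum_j\alpha_jx_j^2\|\mathbf a_j+\partial_j\mathbf b\|^2. \tag{3}$$

Write $\mathrm{CRLB}(\mathbf x)=\mathrm{MSEB}(0,\mathbf x)$. The *uniform gain* of $\mathbf b$ is

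$$\Gamma(\mathbf b)=\inf_{\mathbf x>0}\left\{1-\frac{\mathrm{MSEB}(\mathbf b,\mathbf x)}{\mathrm{CRLB}(\mathbf x)}\right\}. \tag{4}$$

Let $\Gamma_{\rm all}$ be the supremum of (4) over continuously differentiable $\mathbf b$, and let $\Gamma_{\rm lin}$ be its supremum over $\mathbf b=\mathbf{Mx}$. For invertible $\mathbf A$, homogeneity shows that $-\Gamma_{\rm lin}$ is the value of the saddle-point problem in [1, Theorem 7], with parameter $\mathbf{Ax}$ and constraints $\mathbf x>0$, $\mathrm{CRLB}(\mathbf x)=1$. An affine bias adds nothing, since the CRLB vanishes as $\mathbf x\to0$.

We also define $\Gamma_{\rm sdp}$ in the same way as $\Gamma_{\rm lin}$, but with the infimum over all nonzero $\mathbf x\in\mathbb R^m$. This quantity can be computed by an SDP. Taking $\mathbf M$ to be a small negative multiple of $\mathbf A$ shows that

$$0<\Gamma_{\rm sdp}\le\Gamma_{\rm lin}\le\Gamma_{\rm all}\le1.$$

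### 2.2. A Limit on the Nonlinear Gain

**Theorem 1.** *Assume (2), and let $\Gamma_{\rm sdp}\le\gamma\le1$; for example, $\gamma=\Gamma_{\rm lin}$. Then*

1. $\Gamma_{\rm all}\le\big(\sqrt{2\ln(1/\gamma)}+3\big)^2\gamma$;
2. $\Gamma_{\rm all}\le\big(\sqrt{2\ln m}+7\big)^2\gamma$.

As in [7], we build a Gaussian prior from the dual of the linear problem. We then integrate by parts, as in the van Trees inequality [8]. The prior is placed on the reciprocals $1/x_j$, in which the cross term of (3) has constant coefficients.

*Proof.* For $\Sigma\succeq0$, let $\mathbf V=\mathrm{diag}(\alpha_j\Sigma_{jj})$ and

$$\Delta(\mathbf M,\Sigma)=\mathrm{Tr}\left(\mathbf{AVA}^T-\mathbf M\Sigma\mathbf M^T-(\mathbf A+\mathbf M)\mathbf V(\mathbf A+\mathbf M)^T\right).$$

When $\mathbf V\succ0$, the maximizing $\mathbf M$, with columns $\mathbf m_j$, satisfies

$$\mathbf M\Sigma=-(\mathbf A+\mathbf M)\mathbf V, \tag{5}$$

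and the maximum equals

$$\mathrm{Tr}(\mathbf M\Sigma\mathbf M^T)+\mathrm{Tr}(\mathbf{MVM}^T)=\mathrm{Tr}\left(\mathbf{AV}(\Sigma+\mathbf V)^{-1}\mathbf{VA}^T\right). \tag{6}$$

The set $\mathcal S=\{\Sigma\succeq0:\mathrm{Tr}(\mathbf{AVA}^T)=1\}$ is compact and is the convex hull of its rank-one elements. The minimax theorem therefore gives

$$\Gamma_{\rm sdp}=\sup_{\mathbf M}\min_{\Sigma\in\mathcal S}\Delta=\min_{\Sigma\in\mathcal S}\sup_{\mathbf M}\Delta.$$

On $\mathcal S$, the function $\sup_{\mathbf M}\Delta$ is convex and at most 1. Hence, given $\eta>0$, we can fix $\Sigma\succ0$ in $\mathcal S$ for which (6) is at most $\gamma+\eta$. Let $\mathbf M$ satisfy (5). Put $d_j=\Sigma_{jj}^{1/2}$, and define the unit vectors $\boldsymbol\rho_j=\Sigma^{1/2}\mathbf e_j/d_j$.

Fix $t>0$, let $L=t+1$, and let $[\cdot]_t$ denote clipping to $[-t,t]$. For $\mathbf z\in\mathbb R^m$, set

$$x_j(\mathbf z)=\frac{Ld_j}{L+[\boldsymbol\rho_j^T\mathbf z]_t}.$$

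This Lipschitz map takes values in a compact subset of $\{\mathbf x>0\}$, and $x_j\le Ld_j$. Call $j$ *free* if $|\boldsymbol\rho_j^T\mathbf z|<t$. Almost everywhere, $\nabla_{\mathbf z}x_j=-x_j^2\Sigma^{1/2}\mathbf e_j/(Ld_j^2)$ for free $j$, and $\nabla_{\mathbf z}x_j=0$ otherwise. For any continuously differentiable $\mathbf b$, the chain rule and (5) give

$$W(\mathbf z):=\sum_i(\mathbf M\Sigma^{1/2}\mathbf e_i)^T\frac{\partial\,\mathbf b(\mathbf x(\mathbf z))}{\partial z_i}=\frac1L\sum_{j\ \rm free}\alpha_jx_j^2(\mathbf a_j+\mathbf m_j)^T\partial_j\mathbf b.$$

The difference $\|\mathbf a_j+\partial_j\mathbf b\|^2-\|\mathbf a_j\|^2$ is at least $2(\mathbf a_j+\mathbf m_j)^T\partial_j\mathbf b-\|\mathbf m_j\|^2$, and also at least $-\|\mathbf a_j\|^2$. Use the first bound for free $j$ and the second for the others. At $\mathbf x=\mathbf x(\mathbf z)$, this yields

$$\mathrm{MSEB}-\mathrm{CRLB}\ge\|\mathbf b\|^2+2LW-L^2\,\mathrm{Tr}(\mathbf{MVM}^T)-L^2\!\!\sum_{j\ \rm not\ free}\!\!\alpha_jd_j^2\|\mathbf a_j\|^2. \tag{7}$$

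We average (7) against an even probability density $\psi^2$. In both choices below, $\psi$ is a bounded Lipschitz function times the square root of the standard Gaussian density. Suppose that $c\ge1$ and $p\ge0$ satisfy

$$4\int(\mathbf h^T\nabla\psi)^2\le c^2\|\mathbf h\|^2\ \text{ for all }\mathbf h,\qquad\int_{|\boldsymbol\rho_j^T\mathbf z|\ge t}\psi^2\le p\ \text{ for all }j.$$

Integrating by parts and completing the square,

$$\int(\|\mathbf b\|^2+2LW)\psi^2=\int\left(\psi^2\|\mathbf b\|^2-4L\psi\,\mathbf b^T\mathbf M\Sigma^{1/2}\nabla\psi\right)\ge-L^2c^2\,\mathrm{Tr}(\mathbf M\Sigma\mathbf M^T).$$

By (6), the average of $\mathrm{CRLB}-\mathrm{MSEB}$ is thus at most $L^2(c^2(\gamma+\eta)+p)$. Since $\psi^2$ is even, Jensen's inequality shows that the average of $x_j^2$ is at least $d_j^2$. The average CRLB is therefore at least 1. Our choices of $t,c,p$ will not depend on $\eta$, so

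$$\Gamma_{\rm all}\le(t+1)^2(c^2\gamma+p). \tag{8}$$

For part 1, let $\psi^2$ be the standard Gaussian density, $\ell=\sqrt{2\ln(1/\gamma)}$ and $t=\ell+1$. We may take $c=1$ and $p=e^{-t^2/2}\le\gamma e^{-\ell}$. Since $(\ell+2)^2e^{-\ell}\le4$, the right side of (8) is at most $(\ell+3)^2\gamma$.

For part 2, let $\ell=\sqrt{2\ln m}$ and $t=\ell+4$. Take $\psi^2$ proportional to $\kappa^2$ times the Gaussian density, where

$$\kappa(\mathbf z)=\min\left\{1,\big(t-\max_j|\boldsymbol\rho_j^T\mathbf z|\big)_+\right\}.$$

Then $p=0$. The function $\kappa$ is 1-Lipschitz, and it equals 1 outside a set of Gaussian measure at most $r^2:=me^{-(\ell+3)^2/2}=e^{-3\ell-9/2}$. For a unit vector $\mathbf h$, the Gaussian $L^2$ norm of $2\mathbf h^T\nabla\kappa-(\mathbf h^T\mathbf z)\kappa$ is at most $2r+1$, while that of $\kappa$ is at least $\sqrt{1-r^2}$. As $r<0.11$, we may take $c=1+3r$. Finally, $(\ell+5)r\le5e^{-9/4}<2/3$, so $(t+1)c\le\ell+7$. □

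### 2.3. Examples

*Example 1.* If the columns of $\mathbf A$ are orthogonal, then $\Gamma_{\rm all}=\Gamma_{\rm lin}=\min_j\alpha_j/(1+\alpha_j)$. Shrinking each coordinate as in [1, Theorem 6] attains this value. The converse is the argument of [4]. Let $\Gamma(\mathbf b)\ge0$, fix all coordinates except $x_j$, and put $\beta=\mathbf a_j^T\mathbf b/(\|\mathbf a_j\|^2x_j)$. Then

$$\mathrm{MSEB}\ge\|\mathbf a_j\|^2x_j^2\left(\beta^2+\alpha_j(1+\beta+x_j\beta')^2\right).$$

As $x_j\to\infty$, $\beta$ stays bounded, so $x_j\beta'\to0$ along a sequence. Minimizing over $\beta$ gives $1-\Gamma(\mathbf b)\ge1/(1+\alpha_j)$.

*Example 2.* Suppose that $\|\mathbf a_j\|=1$ and $\alpha_j=\alpha$ for all $j$, and that $\mathbf{AA}^T=(m/k)\mathbf I$. Then $\Gamma_{\rm sdp}=\alpha k/(\alpha k+m)$. A multiple of $\mathbf A$ attains this value, and (6) with $\Sigma=\mathbf A^T\mathbf A$ shows that it is optimal.

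Up to scaling, this covers the estimation of lags $1,\dots,K$, with $K<m/2$, of the autocorrelation of a circularly stationary complex Gaussian vector from its periodogram. Here $k=2K$ and $\alpha=1$. By Theorem 1, as $k/m\to0$, no estimator based on the periodogram improves on the sample autocorrelation uniformly by more than a fraction $(2+o(1))(k/m)\ln(m/k)$.

## 3. ATTAINING THE LIMIT BY RANK-BASED SHRINKAGE

We now show that the logarithms in Theorem 1, and their constants, are necessary.

**Theorem 2.** *For large $m$, let $q=\lceil\ln m\rceil$ and $\gamma_m=q^7/m$. Let $y_j$ be the average of $q^4$ exponential measurements with mean $x_j$, all measurements being independent. There is a matrix $\mathbf A$ such that*

1. $\Gamma_{\rm lin}\le\gamma_m$;
2. *some estimator of $\mathbf{Ax}$ has MSE at most*
$$\big(1-(2-o(1))\gamma_m\ln m\big)\,\mathrm{CRLB}(\mathbf x)$$
*for all $\mathbf x>0$, where the $o(1)$ term depends only on $m$.*

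**Corollary 1.** *Over all problems satisfying (2), the supremum of $\Gamma_{\rm all}$ subject to $\Gamma_{\rm lin}\le\gamma$ is $(2+o(1))\gamma\ln(1/\gamma)$ as $\gamma\to0$. Over those with $m$ parameters, the supremum of $\Gamma_{\rm all}/\Gamma_{\rm lin}$ is $(2+o(1))\ln m$ as $m\to\infty$.*

The corollary follows from Theorems 1 and 2, because $\ln(1/\gamma_m)\sim\ln m$ and $\gamma_{m+1}/\gamma_m\to1$.

The rest of this section proves Theorem 2. We take $m$ large, and every $o(1)$ is uniform in all other variables. Set

$$\alpha=q^{-4},\qquad k=q^{11},\qquad\delta=q^{-2},\qquad\Lambda=\sqrt{2\ln m}.$$

For a real number $n\in[0,m]$, which will play the role of a rank, define

$$\nu=n+k^3,\qquad u=\sqrt{2\ln(mk^3/\nu)},\qquad w=1-u/\Lambda.$$

Then $u$ decreases from $u(0)=\Lambda$ to $u(m)$, and $u(m)\to\infty$. With primes denoting derivatives in $n$, we have $u'=-1/(u\nu)$ and $w'=1/(\Lambda u\nu)$.

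### 3.1. Choice of the Matrix

Divide the $k$ rows into $q^{10}$ blocks of size $q$. Each column will have one entry equal to $q^{-5}$ in every block, and zeros elsewhere. Thus $\|\mathbf a_j\|=1$ and $\mathrm{CRLB}(\mathbf x)=\alpha\|\mathbf x\|^2$.

Part 1 of Theorem 2 holds for every such matrix. Indeed, if $\mathbf{Mx}$ has gain $\Gamma$, then $\Delta(\mathbf M,\mathbf{xx}^T)\ge\Gamma\alpha\|\mathbf x\|^2$ for all $\mathbf x\ge0$, by continuity. Sum this over the rows of $\mathbf A$, which are nonnegative, and apply (6):

$$\Gamma\alpha m\le\Delta(\mathbf M,\mathbf A^T\mathbf A)\le\alpha^2\,\mathrm{Tr}\left(\mathbf A(\mathbf A^T\mathbf A+\alpha\mathbf I)^{-1}\mathbf A^T\right)\le\alpha^2k. \tag{9}$$

Hence $\Gamma\le\alpha k/m=\gamma_m$.

Let $\mathbf e=k^{-1/2}(1,\dots,1)^T$, so that $\mathbf e^T\mathbf a_j=q^{-1/2}$. Define

$$\Pi=\mathbf I-(1-1/k)\mathbf{ee}^T,\qquad\mathcal D=\{\mathbf h\in\mathbb R^k:\|\mathbf h\|\le1,\ \max_i|h_i|\le\delta\}.$$

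**Lemma 1.** *The columns can be chosen so that*

1. $0\le\mathbf a_i^T\mathbf a_j\le2/q$ *for $i\ne j$;*
2. *for all $\mathbf h\in\mathcal D$ and all weights $\zeta_j\in[0,1]$ with sum $n$,*
$$\sum_j\zeta_j(\mathbf h^T\Pi\mathbf a_j)^2\le(1+o(1))\beta(n),\qquad\text{where }\beta(n)=\nu u^2/k.$$

*Proof.* Choose the positions of the nonzero entries uniformly and independently. By the Chernoff bound, part 1 fails with probability at most $m^2e^{-q^9/3}=o(1)$.

For part 2 we use the Vapnik-Chervonenkis relative deviation inequality [9, Theorem 5.1]. For half-spaces of $\mathbb R^k$ and $m$ independent samples from a law $P$, it states that with probability at least $1/2$, the empirical law $P_m$ satisfies

$$P_m-P\le2\sqrt{P_m\big((k+1)\ln(2m+1)+\ln8\big)/m}$$

on all half-spaces simultaneously. On this event, every half-space $\mathcal H$ contains at most $2mP(\mathcal H)+k^2$ columns. Fix columns that have this property and satisfy part 1.

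Let $\mathbf a$ be a random column, so that $E\mathbf a=q^{-1/2}\mathbf e$, and let $\mathbf h\in\mathcal D$. The variable $\mathbf h^T\Pi\mathbf a$ differs from $\mathbf h^T(\mathbf a-E\mathbf a)$ by at most $1/k$. The latter is a sum of independent centered terms, one for each block. Their total variance is at most $1/k$, and each is bounded by $2q^{-3/2}/\sqrt k$. Since $u\le\sqrt{2q}$, Bernstein's inequality gives

$$P(\pm\mathbf h^T\Pi\mathbf a>\theta)\le e^{-u^2/2}=\frac{\nu}{mk^3},\qquad\theta=\frac{(1+2/q)u}{\sqrt k}.$$

Thus at most $4\nu/k^3+2k^2\le3\nu/k$ columns have $|\mathbf h^T\Pi\mathbf a_j|>\theta$. All columns have $|\mathbf h^T\Pi\mathbf a_j|\le1$. The sum in part 2 is therefore at most $n\theta^2+3\nu/k\le(1+o(1))\beta(n)$. □

### 3.2. The Shrinkage Rule

A measurement of rank $n$, counted from the largest, will be shrunk in proportion to

$$G(n)=r\,\frac{k(w+\Lambda^{-3/2})}{\nu u^2},\qquad r=1-\frac{n}{m+k^3}.$$

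Rank-dependent shrinkage is familiar from Stein-type estimators of covariance eigenvalues [10]. The profile $G$ is chosen here to match $\beta$.

The logarithmic derivative of $G/r$ is

$$-\frac1\nu\left(1-\frac2{u^2}-\frac1{\Lambda u(w+\Lambda^{-3/2})}\right).$$

Both subtracted terms are $o(1)$. For the second, this is seen by treating $u\ge\Lambda/2$ and $u<\Lambda/2$ separately. Also $|r'|/r\le k^{-3}$. Hence $G$ is positive and decreasing, and

$$(1-o(1))\frac{rkw}{\nu^2u^2}\le|G'|\le\frac{2G}{k^3}. \tag{10}$$

We use smoothed ranks. Let $\phi\le k$ be a smooth probability density supported in $[-1/k,1/k]$. For $\mathbf y>0$ and $t\in\mathbb R$, put

$$p_j(t)=\phi(t-\ln y_j),\qquad p=\sum_jp_j,\qquad n(t)=\int_t^\infty p.$$

Thus $n(t)$ approximately counts the measurements that exceed $e^t$. In integrals over $t$, all functions of $n$ are evaluated at $n(t)$. Define

$$\mathbf v(\mathbf y)=\int e^tG\sum_jp_j\mathbf a_j\,dt.$$

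This is a smooth version of $\sum_jG(\text{rank of }y_j)\,y_j\mathbf a_j$.

Lemma 1 controls only the directions in $\mathcal D$, so we clip unusually large coordinates. Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $\chi(s)=s$ for $|s|\le1/2$, and $\chi'(s)=0$ for $|s|\ge1$. For $\mathbf z\ne0$, let $\Theta(\mathbf z)$ have entries $\tau\chi(z_i/\tau)$, where $\tau=\delta^2\|\mathbf z\|$. Our correction term is

$$\mathbf f(\mathbf y)=\Theta(\Pi\mathbf v(\mathbf y)).$$

It is smooth, because $\mathbf e^T\Pi\mathbf v>0$. Write $D_i(\mathbf y)=y_i\,\mathbf a_i^T\partial\mathbf f/\partial y_i$.

**Lemma 2.** *There are numbers $\epsilon_m\to0$ in $(0,1)$ such that, for all $\mathbf y>0$, every $D_i(\mathbf y)$ is nonnegative and*

$$2\sum_iy_iD_i\ge(1-\epsilon_m)\left(\|\mathbf f\|^2+\frac{k\Lambda^2}{m}\|\mathbf y\|^2\right).$$

*Proof. Step 1: the derivative.* We have $y_i\,\partial n/\partial y_i=p_i$ and $y_i\,\partial p_i/\partial y_i=-dp_i/dt$. An integration by parts gives

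$$y_i\frac{\partial\mathbf v}{\partial y_i}=\int e^tp_i\Big(G\mathbf a_i+|G'|\sum_{j\ne i}p_j(\mathbf a_i-\mathbf a_j)\Big)dt. \tag{11}$$

Write the Jacobian of $\Theta$ as $\mathbf I+\mathbf E$. Row $i$ of $\mathbf E$ vanishes unless $|z_i|>\tau/2$, so at most $4\delta^{-4}=4q^8$ rows are nonzero. The matrix $\mathbf E$ is the sum of a diagonal matrix with entries $\chi'-1$ and a rank-one matrix coming from the derivative of $\tau$. Since $|\chi(s)-s\chi'(s)|\le1$, the latter has norm at most 2. Hence $\|\mathbf E\|\le3$.

The restriction of any column $\mathbf a_i$ to the nonzero rows of $\mathbf E$ has norm at most $2/q$. With $\mathbf T=(\mathbf I+\mathbf E)\Pi$, it follows that

$$\|(\mathbf T-\mathbf I)^T\mathbf a_i\|\le6/q+q^{-1/2}.$$

By Lemma 1, both $\mathbf a_i^T\mathbf T\mathbf a_i$ and $\mathbf a_i^T\mathbf T(\mathbf a_i-\mathbf a_j)$, for $j\ne i$, are then at least $1-o(1)$. So (11) gives

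$$D_i\ge(1-o(1))\int e^tp_i\big(G+|G'|(p-p_i)\big)dt\ge0.$$

On the support of $p_i$ we have $y_i\ge e^{t-1/k}$. Moreover, (10) gives $|G'|\sum_ip_i^2\le2Gp/k^2$. Summing over $i$,

$$2\sum_iy_iD_i\ge(1-o(1))\int e^{2t}\big(2Gp+2|G'|p^2\big)dt. \tag{12}$$

*Step 2: removing the square.* Let $H(n)=rk\Lambda^2w^3$. Since $H(0)=0$, and $n(t)=0$ for large $t$, integration by parts gives $2\int e^{2t}H\,dt=\int e^{2t}H'p\,dt$. Combining this with $|G'|p^2\ge2p\sqrt{|G'|H}-H$, we obtain

$$2\int e^{2t}|G'|p^2\,dt\ge\int e^{2t}p\left(4\sqrt{|G'|H}-H'\right)dt.$$

By (10) and direct differentiation,

$$\sqrt{|G'|H}\ge(1-o(1))\frac{rk\Lambda w^2}{u\nu},\qquad H'=\frac{3rk\Lambda w^2}{u\nu}-\frac{k\Lambda^2w^3}{m+k^3}.$$

Therefore (12) implies

$$2\sum_iy_iD_i\ge(1-o(1))\int e^{2t}p\,(K+R)\,dt, \tag{13}$$

where

$$K=G+\frac{rk\Lambda w^2}{u\nu},\qquad R=G+\frac{k\Lambda^2w^3}{m+k^3}.$$

We show that $R$ supplies the term in $\|\mathbf y\|^2$, and $K$ the term $\|\mathbf f\|^2$.

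*Step 3: the term $R$.* If $n\ge m/k$, then $u^2\le8\ln k=o(\Lambda^2)$, so $w=1-o(1)$. If $n<m/k$, then $r\ge1/2$ and $\nu\le2m/k$, so

$$G\ge\frac{k^2\Lambda^{-7/2}}{4m}\ge\frac{k\Lambda^2}{m}.$$

In both cases $R\ge(1-o(1))k\Lambda^2/m$. Since $\int e^{2t}p\,dt\ge e^{-2/k}\|\mathbf y\|^2$,

$$\int e^{2t}pR\,dt\ge(1-o(1))\frac{k\Lambda^2}{m}\|\mathbf y\|^2. \tag{14}$$

*Step 4: the term $K$.* Let $\mathbf z=\Pi\mathbf v$ and $B=\max_{\mathbf h\in\mathcal D}\mathbf h^T\mathbf z$. We claim that $\|\mathbf f\|\le B$. Since $\delta\mathbf z/\|\mathbf z\|\in\mathcal D$, this is clear when $\|\mathbf f\|\le\delta\|\mathbf z\|$. Otherwise $\mathbf f/\|\mathbf f\|\in\mathcal D$, because $|f_i|\le\delta^2\|\mathbf z\|$. Clipping gives $\|\mathbf f\|^2\le\mathbf f^T\mathbf z$, and the claim follows.

Take a maximizing $\mathbf h$, and put $X_j=\mathbf h^T\Pi\mathbf a_j$. By the Cauchy-Schwarz inequality,

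$$\|\mathbf f\|^2\le\left(\int e^{2t}pK\,dt\right)\Omega,\qquad\Omega=\int\frac{G^2}{K}\sum_jp_jX_j^2\,dt. \tag{15}$$

Let $w_*=\Lambda^{-5/4}$. Bound $K$ below by its second term when $w>w_*$, and by $G$ otherwise. This gives $G^2/K\le\omega$, where

$$\omega(n)=\frac{(1+\Lambda^{-1/4})^2k}{\Lambda\nu u^3}+\frac{2w_*k}{\nu u^2}\,1_{\{w\le w_*\}}.$$

The function $\omega$ is nonincreasing, since $u^2>3$ and $w$ is increasing.

For $0<\lambda<\omega(0)$, the set $\{n:\omega(n)>\lambda\}$ is an interval with endpoints $0$ and $n_\lambda$. The integrals of the $p_j$ over $\{t:\omega(n(t))>\lambda\}$ are weights in $[0,1]$ with sum $n_\lambda$. Apply Lemma 1 to these weights and integrate over $\lambda$:

$$\Omega\le(1+o(1))\int_0^{\omega(0)}\beta(n_\lambda)\,d\lambda=(1+o(1))\left(\omega(0)\beta(0)+\int_0^m\omega\beta'\,dn\right).$$

Here $\omega(0)\beta(0)=O(\Lambda^{-2}+w_*)=o(1)$. Using $\beta'\le u^2/k$ and $dn/\nu=\Lambda u\,dw$, we also have

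$$\int_0^m\omega\beta'\,dn\le(1+\Lambda^{-1/4})^2+2\Lambda^2w_*^2=1+o(1).$$

Thus $\Omega\le1+o(1)$, and (13)–(15) prove the lemma. □

### 3.3. MSE of the Estimator

*Proof of Theorem 2, part 2.* Let $c=(1-\epsilon_m)/(1+1/q)$, and estimate $\mathbf{Ax}$ by

$$\mathbf{Ay}-c\alpha\,\mathbf f(\mathbf y). \tag{16}$$

Integration by parts against the gamma density gives Hudson's identity [11],

$$E\{(y_i-x_i)\mathbf f(\mathbf y)\}=\alpha x_iE\{y_i\,\partial\mathbf f/\partial y_i\}.$$

It applies because $\mathbf f$ and, by (11), $y_i\,\partial\mathbf f/\partial y_i$ are bounded by a multiple of $\|\mathbf y\|$. The MSE of (16) is therefore $\alpha\|\mathbf x\|^2+\alpha^2E\{Z\}$, where

$$Z=c^2\|\mathbf f(\mathbf y)\|^2-2c\sum_ix_iD_i(\mathbf y).$$

Let $\mathcal E$ be the event that $|\xi_j-1|\le1/q$ for all $j$. On $\mathcal E$ we have $x_i\ge y_i/(1+1/q)$, so Lemma 2 gives

$$Z\le-c^2\frac{k\Lambda^2}{m}\|\mathbf y\|^2\le-(1-o(1))\frac{k\Lambda^2}{m}\|\mathbf x\|^2.$$

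Outside $\mathcal E$, nonnegativity of the $D_i$ and the bound $e^{1/k}G\le1$ give $Z\le\|\mathbf v\|^2\le m\|\mathbf y\|^2$. By the Chernoff bound, $P(\mathcal E^c)\le2me^{-q^2/4}$, which decays faster than any power of $m$. The fourth moments of the $\xi_j$ are bounded, so by the Cauchy-Schwarz inequality $\mathcal E^c$ contributes at most $o(1/m)\|\mathbf x\|^2$ to $E\{Z\}$.

The ratio of the MSE to the CRLB is thus at most $1-(1-o(1))\alpha k\Lambda^2/m$. Since $\alpha k\Lambda^2/m=2\gamma_m\ln m$, the proof is complete. □

The example can also be made square and invertible, which places it in the setting of [1] with parameter $\mathbf{Ax}$. Append the rows of $m^{-1}\mathbf I$ to $\mathbf A$, and estimate the new components by $m^{-1}\mathbf y$. The gain of (16) is divided by $1+m^{-2}$. Repeating (9) with the original $\Sigma=\mathbf A^T\mathbf A$ gives $\Gamma_{\rm lin}\le\gamma_m+m^{-2}$. Finally, project onto the $m$-dimensional range of the enlarged matrix, which does not increase the MSE, and use orthonormal coordinates there.

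## 4. MSE BOUNDS FOR CORRELATED MEASUREMENTS

The SDP formulation of [1, 2] covers every inverse Fisher information of the form $\sum_i\mathbf B_i\mathbf{xx}^T\mathbf B_i^T$. Theorem 1 does not extend to this class.

**Theorem 3.** *For every $\eta>0$, there are an invertible $2\times2$ matrix $\mathbf A$ and a model with two correlated lognormal measurements, with $\mathbf J^{-1}$ of the above form, such that $\Gamma_{\rm lin}\le\eta$ and $\Gamma_{\rm all}\ge1-\eta$.*

This result concerns the MSE bounds only. We do not claim that an estimator attains the nonlinear bound.

*Proof.* Fix $c>0$ and $0<\epsilon<1$. Let $(\ln y_1,\ln y_2)$ be Gaussian with mean $(\ln x_1,\ln x_2)$ and covariance $\mathbf C$, where

$$\mathbf C=c\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\epsilon^3\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}1&1\\\epsilon&-\epsilon\end{bmatrix}.$$

Then $\mathbf J^{-1}=c\,\mathbf{Bxx}^T\mathbf B+\epsilon^3\mathbf{xx}^T$, with $\mathbf B=\mathrm{diag}(1,-1)$. In terms of $s=x_1+x_2$ and $d=x_1-x_2$,

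$$\mathrm{CRLB}=c(d^2+\epsilon^2s^2)+\epsilon^3(s^2+\epsilon^2d^2).$$

Suppose that a linear bias has gain $\Gamma\ge0$, and write its first component as $\mu_1s+\mu_2d$. At $(s,d)=(1,0)$ we obtain $\mu_1^2+c\mu_2^2\le c\epsilon^2+\epsilon^3$. Letting $(s,d)\to(1,1)$ gives

$$c(1+\mu_1+\mu_2)^2\le(1-\Gamma)(c+\epsilon^3)(1+\epsilon^2).$$

Hence $\Gamma_{\rm lin}\to0$ as $\epsilon\to0$ with $c$ fixed.

Now let $\theta=c/(1+c)$ and

$$\mathbf b(\mathbf x)=-\theta\left((\sqrt{x_1}-\sqrt{x_2})^2,\ \epsilon d\right)^T.$$

Then $\|\mathbf b\|^2\le\theta^2(d^2+\epsilon^2s^2)$. The derivative of $\sqrt{x_1x_2}$ along $\mathbf{Bx}$ vanishes, so $(\mathbf A+\mathbf D)\mathbf{Bx}=(1-\theta)(d,\epsilon s)^T$. By homogeneity, $(\mathbf A+\mathbf D)\mathbf x=\mathbf{Ax}+\mathbf b$, whose squared norm is at most $2s^2$. Since $\theta^2+c(1-\theta)^2=c/(1+c)$, we conclude that

$$\frac{\mathrm{MSEB}(\mathbf b,\mathbf x)}{\mathrm{CRLB}(\mathbf x)}\le\frac1{1+c}+\frac{2\epsilon}{c}.$$

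Choosing $c$ large and then $\epsilon$ small proves the theorem. □

## 5. CONCLUSION

For independent scale parameters, the SDP that designs a linear bias also limits what any other bias can do. A small linear gain $\gamma$ can be raised to at most $(2+o(1))\gamma\ln(1/\gamma)$, in any dimension, and rank-based shrinkage attains this value on suitable problems. In these extremal problems both gains tend to zero, so the construction fixes the sharp asymptotic constant without giving the best finite-sample constants.

For correlated measurements, a quadratic inverse Fisher information gives no such guarantee. There, a negligible linear gain does not rule out a nonlinear bias that removes nearly the entire bound.
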